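# Limits of Equilibrium-Free Stability Certification for Power Systems: Which Equilibrium Sets Can Local Delta Dissipativity Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local delta dissipativity (LDD) was proposed by Yang, Peng, Ru, Geng, and Liu to certify the stability of equilibrium sets, including continua, from device-level conditions. This paper determines how far that aim can be met for $C^\infty$ devices that have no uncontrollable zero mode and are coupled through a linear network. The results hold for all continuously differentiable storage functions. For real-analytic devices, every compact component of the certified equilibrium set is a single point. For smooth devices with no unobservable zero mode and nonsingular supply matrices, every compact component is convex in port coordinates, and every compact convex set occurs. Certifying a smooth curve of equilibria forces the dissipation term to be $O(\|\dot x\|^4)$, and the exponent four is attained. Dissipation of order $a\in[2,4)$ instead forces isolated equilibria that respond to constant offsets with Hölder exponent $(4-a)/a$, which is sharp for infinitely many $a$. Finally, a grid without an absolute angle reference has no certificate near any regular equilibrium. An angle-feedback gain $K_I$ permits a certified radius of at most $O(K_I)$ there, and a droop-controlled network attains this order.

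## I. Introduction

### A. Motivation and Literature Review

The equilibrium of a power system depends on all of its devices, so a condition checked at one device should not presuppose it. Delta dissipativity [3] and Krasovskii passivity [4] achieve this by expressing the supply rate in port velocities. Yang et al. [1] localized the property to a region, called it LDD, and combined it with the theory of [5] to prove asymptotic stability of the equilibrium *set* in that region. They single out continua of equilibria as a case where this conclusion matters. The companion paper [2] computes certificates from linear matrix inequalities (LMIs), and [6] continues the equilibrium-set approach.

The benchmark in [1], however, has isolated equilibria and uses absolute-angle feedback. Moreover, the LMIs of [2] make the closed-loop Jacobian Hurwitz, so they cannot certify a continuum. Since the definition of LDD allows far more general storage functions, these might be shortcomings of the examples and the algorithm alone.

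Known limitations of compositional analysis do not decide this question, because they concern linearized models. Passivity and sectoriality in $DQ$ coordinates fail at low frequency for common controls [7], [8]. No quadratic passivity transformation suits all classical components [9], and high relative degree obstructs passivity-based tests [10]. Hallinan and Lestas [11] suggest that low-frequency infeasibility of decentralized tests is fundamental in grids without a stiff source.

The closest results on the shape of equilibrium sets start from global hypotheses. Equilibrium-independent passivity implies monotone steady-state relations [12], and nonexpansive maps on convex sets have convex fixed-point sets [13]. Compact global attractors in Euclidean space are cellular [15]. Boumal, Criscitiello, and Rebjock [16] use contractibility and top-dimensional homology to show that a compact minimizer set of a smooth, globally Polyak–Łojasiewicz function on a contractible manifold is a point. An LDD region need be neither convex nor contractible, so these results do not apply directly.

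### B. Contributions and Novelty

We assume throughout that the devices are $C^\infty$, have no uncontrollable mode at $s=0$, and are coupled linearly. The contributions are as follows.

(i) **From equilibrium sets back to points.** A compact, connected, isolated set of certified equilibria is contractible in each of its neighborhoods. For real-analytic devices it is a single point (Theorem 4). The models in [1], [2] are real analytic away from zero voltage.

(ii) **A sharp quartic threshold.** A smooth curve of equilibria forces quartic or weaker dissipation. Any smaller order gives isolated equilibria and a Hölder sensitivity bound (Theorem 5). Explicit storage functions attain these limits and certify continua that the LMIs of [2] cannot (Theorem 7).

(iii) **An exact description of the compact continua.** With nonsingular supply matrices and no unobservable zero mode, compact components are convex in port coordinates, and all compact convex sets arise (Theorems 6 and 7).

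(iv) **A lower bound on angle feedback.** Near a regular equilibrium of a phase-symmetric grid, a small certified radius $R$ requires an angle-feedback gain of order at least $R$. Zero gain admits no certificate (Theorem 8).

Two arguments drive these results. First, a certificate cannot detect constant offsets in the network equation, so it must also certify every offset system. Testing with constant offsets goes back to Brockett [14]. Second, traversing a slow loop of steady states in both directions cancels the cubic part of the average supply.

### C. Organization

Section II formulates the problem, and Section III develops the two arguments. Section IV proves the restrictions on equilibrium sets and their sharpness. Section V treats phase symmetry, Section VI solves an example exactly, and Section VII concludes.

*Notations*: Norms are Euclidean. Smooth means $C^\infty$. $Df$ is the Jacobian of $f$, and $f_x,f_u$ are its blocks. $\langle\cdot\rangle$ is the mean over a period, and $[t]_+=\max(t,0)$.

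## II. Problem Formulation

### A. Devices and Network

Consider $N$ devices
$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),$$
where $u_i,y_i\in\mathbb R^{m_i}$ and a static device has no state. We take $f_i,h_i$ smooth, whereas [1] requires only two derivatives. In a power system $m_i=2$, and the ports are voltage and current in the common $DQ$ frame.

The network imposes $u=-Cy$ with a constant matrix $C$. With $z=\mathrm{col}(x,u)\in\mathbb R^{n+m}$, the interconnection is
$$\dot x=f(z),\qquad 0=g(z):=u+Ch(z).\tag{1}$$
Define the port map and the network subspace by
$$\Pi(z):=\mathrm{col}(u,h(z)),\qquad \mathcal N:=\{\mathrm{col}(-Cy,y)\mid y\in\mathbb R^m\}.$$

### B. Certificates

**Definition 1** (*Certificate*). Let $\mathcal D\subset\mathbb R^{n+m}$ be open, with $\det g_u\ne0$ on $\mathcal D$. A certificate on $\mathcal D$ consists of $S\in C^1(\mathcal D)$, a quadratic form $W$ on $\mathbb R^{2m}$, and class $\mathcal K$ functions $\alpha,\beta,\gamma$ such that, for all $z\in\mathcal D$ and $\dot u\in\mathbb R^m$,
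$$\alpha(\|f\|)\le S\le\beta(\|f\|),\tag{2}$$
$$DS\,\mathrm{col}(f,\dot u)\le W\big(D\Pi\,\mathrm{col}(f,\dot u)\big)-\gamma(\|f\|),\tag{3}$$
$$W\le0\quad\text{on }\mathcal N.\tag{4}$$
The certificate has *order* $a$ if $\gamma(r)\ge cr^a$ for some $c>0$ and all small $r$.

**Remark 1** (*Relation to LDD*). Suppose that Conditions 1–3 and the non-singularity assumption of [1] hold, with regions $\mathcal D_i$, supply matrices $X_i$, and weights $p_i$. The weighted sums of the storage functions and supply rates then form a certificate on the interior of $\prod_i\mathcal D_i$. Some device has $\|f_i\|\ge\|f\|/\sqrt N$, so we may take $\gamma(r)=\min_ip_i\gamma_i(r/\sqrt N)$ over the dynamic devices, and similarly for $\alpha$. The form $W$ is nondegenerate exactly when all $X_i$ are nonsingular. The LMIs of [2] give order two.

Our negative results hold for all certificates, compositional or not. Our constructions satisfy the compositional conditions of [1].

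Define the device steady states and the certified equilibria by
$$\mathcal M:=\{z\in\mathcal D\mid f(z)=0\},\qquad \mathscr E:=\{z\in\mathcal M\mid g(z)=0\}.$$

**Assumption 1** (*No uncontrollable zero mode*). $\operatorname{rank}[f_x\ \ f_u]=n$ on $\mathcal M$.

**Assumption 2** (*No unobservable zero mode*). $\operatorname{rank}\mathrm{col}(f_x,h_x)=n$ on $\mathscr E$.

Both are device-level Hautus tests at $s=0$. They hold for static devices and wherever $\partial f_i/\partial x_i$ is nonsingular. Assumption 1 also holds for the grid-forming models of [2] at nonzero voltage and droop gains, since the current moves active and reactive power independently. Assumption 2 is needed only for Theorem 6.

Under Assumption 1, $\mathcal M$ is an $m$-dimensional manifold. Put
$$\Phi:=g|_{\mathcal M},\qquad A(z):=f_x-f_ug_u^{-1}g_x .$$
The matrix $A$ is the closed-loop Jacobian. The projection onto $x$ maps $\ker D\Phi$ isomorphically onto $\ker A$.

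### C. Problem Statement

We ask which sets $\mathscr E$ admit a certificate, what order that certificate can have, and how large $\mathcal D$ can be when $\mathscr E$ is close to a rotation orbit.

## III. Two Consequences of Local Delta Dissipativity

Throughout this section a certificate on $\mathcal D$ is given.

### A. Constant Offsets

As in [5], embed (1) in the differential equation
$$\dot z=F(z):=\mathrm{col}(f,\,-g_u^{-1}g_xf).$$
Its restriction to $\mathscr G_b:=\{z\in\mathcal D\mid g(z)=b\}$ is the system with network equation $u+Cy=b$. In a grid, $b$ represents constant sources in the $DQ$ frame.

**Lemma 1** (*Offset systems*). Along $F$, the value of $g$ is constant and $\dot S\le-\gamma(\|f\|)$. Every isolated point of $\mathcal M\cap\mathscr G_b$ is asymptotically stable on $\mathscr G_b$. Moreover, $\det(-A)\ge0$ on $\mathcal M$.

*Proof.* Since $Dg\,F=0$, we have $D\Pi\,F\in\mathcal N$. Thus (3) and (4) give $\dot S\le-\gamma(\|f\|)$. By (2), $S$ is a strict Lyapunov function on $\mathscr G_b$ near an isolated equilibrium.

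If $z\in\mathcal M$ and $\det A(z)\ne0$, then $z$ is isolated in $\mathcal M\cap\mathscr G_{g(z)}$ and hence stable. All real eigenvalues of $A(z)$ are therefore negative, so $\det(-A(z))>0$. ∎

### B. Slow Loops

Let Assumption 1 hold and fix $z^*\in\mathcal M$. Since $f$ is a submersion near $z^*$, there is a smooth chart $\Psi:B_1\times B_2\to\mathcal D$, on balls centered at the origins of $\mathbb R^m$ and $\mathbb R^n$, with
$$\Psi(0,0)=z^*,\qquad f(\Psi(s,v))=v.$$
Let $\xi$ be the $x$-component of $\Psi$, and let $\zeta:=\Pi\circ\Psi$. After shrinking the balls, all derivatives of $\xi$ and $\zeta$ are bounded, as are $DS$ and $D\Pi$ on the image. We use $s$ as the coordinate on $\mathcal M$ and write $\Phi(s)$.

For a vector $\delta z=\mathrm{col}(\delta x,\delta u)$ at a point of this chart, put $\delta b:=Dg\,\delta z$. Then
$$\|\delta z\|\le c(\|\delta x\|+\|\delta b\|),\qquad W(D\Pi\,\delta z)\le c\|\delta b\|\|\delta z\|.\tag{5}$$
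The first bound follows from $\det g_u\neq0$. The second follows from (4), because $D\Pi\,\delta z-\mathrm{col}(\delta b,0)\in\mathcal N$.

**Definition 2** (*Admissible loops*). A family of smooth $2\pi$-periodic maps $\sigma_d:\mathbb R\to B_1$, indexed by $d$ in a subset of $(0,1]$, is admissible if each derivative of $\sigma_d$ of positive order is $O(d)$. For such a family, put
$$x_d(\tau):=\xi(\sigma_d(\tau),0),\qquad w_d:=\big\langle W\big(\partial_\tau\zeta(\sigma_d,0)\big)\big\rangle .$$

**Lemma 2** (*Cancellation of the cubic supply*). For every admissible family and every integer $\ell\ge4$, there are $c,\omega_0>0$ such that, for all $d$ and $0<\omega\le\omega_0$,
$$\Big\langle\gamma\big([\omega\|x_d'\|-cd\omega^2]_+\big)\Big\rangle\le\omega^2w_d+c\,(d^2\omega^4+d\omega^\ell).\tag{6}$$

*Proof.* Let $\omega$ be small and of either sign. All bounds below are uniform in $\tau,\omega,d$.

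1) Following the usual slow-manifold iteration [22], define
$$v_0=0,\qquad v_{j+1}(\tau,\omega)=\omega\,\partial_\tau\big[\xi(\sigma_d(\tau),v_j(\tau,\omega))\big],\quad 0\le j<\ell.$$
We claim that:

- (a) $v_j(\tau,0)=0$, and $v_j$ and all its partial derivatives are $O(d)$;
- (b) $v_{j+1}-v_j$ and all its $\tau$-derivatives are $O(d|\omega|^{j+1})$.

Suppose (a) holds for $j$. Then $v_j\in B_2$ for small $\omega$. By the chain rule, every partial derivative of positive order of $\xi(\sigma_d,v_j)$ and of $\zeta(\sigma_d,v_j)$ is $O(d)$. This gives (a) for $j+1$.

Claim (b) holds for $j=0$, since $v_1=\omega x_d'$. For $j\ge1$ it follows inductively from
$$v_{j+1}-v_j=\omega\,\partial_\tau[H_j(v_j-v_{j-1})],$$
where $H_j=\int_0^1\xi_v(\sigma_d,v_{j-1}+t(v_j-v_{j-1}))\,dt$ has bounded $\tau$-derivatives.

2) Put $v=v_{\ell-1}$, and for $\omega\neq0$ consider the periodic curve
$$z(t)=\Psi\big(\sigma_d(\omega t),v(\omega t,\omega)\big).$$
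Along it, $f=v$ and $\dot x=v_\ell$. Hence $\dot z=\mathrm{col}(f,\dot u)+O(d|\omega|^\ell)$. Substituting into (3) gives
$$\tfrac{d}{dt}S(z(t))\le\omega^2W\big(\partial_\tau[\zeta(\sigma_d,v)]\big)-\gamma(\|v\|)+O(d|\omega|^\ell).$$
The left side has mean zero. With $E(\omega):=\langle W(\partial_\tau[\zeta(\sigma_d,v)])\rangle$, we obtain
$$\langle\gamma(\|v\|)\rangle\le\omega^2E(\omega)+O(d|\omega|^\ell).\tag{7}$$

3) We have $E(0)=w_d$. Since $W$ is quadratic, step 1 gives $E''=O(d^2)$. Therefore
$$E(\omega)+E(-\omega)\le2w_d+O(d^2\omega^2).$$
By (b), $\|v\|\ge|\omega|\|x_d'\|-O(d\omega^2)$ for both signs of $\omega$. Averaging (7) over $\pm\omega$ proves (6). ∎

**Lemma 3** (*Supply along steady states*). Under Assumption 1, the following hold.

1) $W(D\Pi(z)\,\delta z)\ge0$ for all $z\in\mathcal M$ and $\delta z\in T_z\mathcal M$.
2) Let $k>1$ and $c_0,c_1>0$. Suppose an admissible family, defined for all small $d$, satisfies $w_d\le c_1d^{k+1}$ and $\|x_d'(\tau)\|\ge c_0d$ for $|\tau|\le1$. If the certificate has order $a$, then $a\ge4k/(k+1)$.

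*Proof.* 1) Center the chart at $z$ and take $\sigma_d=d\,e\sin\tau$ with $e\in\mathbb R^m$. Dividing (6) by $\omega^2$ and letting $\omega\to0$ gives $w_d\ge0$. As $d\to0$, $w_d/d^2\to\frac12W(\zeta_s(0,0)e)$.

2) Take $\omega=d^{(k-1)/2}$, and choose $\ell$ with $1+\ell(k-1)/2\ge2k$. The right side of (6) is at most a constant times $d^{2k}$. For small $d$, the left side is at least a positive constant times $(d\omega)^a=d^{a(k+1)/2}$. Hence $a(k+1)/2\ge2k$. ∎

## IV. Restrictions on Certified Equilibrium Sets

### A. Topology

We use two classical facts. A real-analytic set is locally connected, and a compact one is a finite polyhedron, hence a neighborhood retract [17]. A nonempty compact real-analytic set $\Gamma$ of dimension $q$ has $H_q(\Gamma;\mathbb Z/2)\ne0$ [18].

**Theorem 4** (*Analytic models admit no compact continuum*). Suppose that a certificate exists on $\mathcal D$ and Assumption 1 holds.

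1) Let $\Gamma\subset\mathscr E$ be nonempty, compact, connected, and open in $\mathscr E$. Then its inclusion into any open neighborhood is homotopic to a constant.
2) If $f,h$ are real analytic on $\mathcal D$, every compact connected component of $\mathscr E$ is a point. In particular, a compact $\mathscr E$ is finite.
3) In the analytic case, every compact connected component $\Omega$ of a sublevel set $\{z\in\mathscr G_0\mid S(z)\le l\}$ contains exactly one equilibrium, which attracts all of $\Omega$.

*Proof.* 1) Let $U$ be an open neighborhood of $\Gamma$. Choose a bounded open set $B\supset\Gamma$ with $\overline B\subset U\cap\mathcal D$ and $\overline B\cap\mathscr E=\Gamma$.

The function $\Lambda=S+\|g\|^2$ vanishes exactly on $\mathscr E$ and does not increase along $F$. Fix $0<\eta<\min_{\partial B}\Lambda$. Then
$$B_\eta:=\{z\in\overline B\mid\Lambda(z)\le\eta\}$$
is a compact, positively invariant neighborhood of $\Gamma$.

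Let $\varphi_b^t$ be the flow of $\mathrm{col}(0,g_u^{-1}b)$, so that $g\circ\varphi_b^t=g+tb$. For small $b$, we have $\varphi_b^t(\Gamma)\subset B_\eta$ for $0\le t\le1$. By Sard's theorem, we can choose such a $b$ that is a regular value of $\Phi$.

Since $\dim\mathcal M=m$, the set $\mathcal M\cap\mathscr G_b\cap B_\eta$ is finite. By Lemma 1 its points are asymptotically stable on $\mathscr G_b$. By LaSalle's principle, every trajectory in $\mathscr G_b\cap B_\eta$ converges to one of them.

Their basins are disjoint and open in $\mathscr G_b$. Hence the compact connected set $\varphi_b^1(\Gamma)$ lies in a single basin. Attraction is uniform on compact subsets of a basin, so in finite time the flow of $F$ carries $\varphi_b^1(\Gamma)$ into a Euclidean ball inside $U$. Following the two flows and then contracting this ball gives the homotopy.

2) The analytic set $\mathscr E$ is locally connected, so each component is open in $\mathscr E$ and is itself an analytic set. A compact component $\Gamma$ is a retract of some neighborhood $U$. Composing the homotopy from 1) with the retraction shows that $\Gamma$ is contractible. Its homology then vanishes in positive degrees, so $\dim\Gamma=0$ by [18]. Being connected, $\Gamma$ is a point.

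3) The set $\Omega$ is positively invariant. Each component of $\mathscr E$ that meets $\Omega$ lies in $\Omega$ and is therefore compact. By 2), $\mathscr E\cap\Omega$ is a finite set of isolated equilibria. By Lemma 1 and LaSalle's principle, their open basins partition $\Omega$. Since $\Omega$ is connected, there is exactly one. ∎

**Remark 2** (*Consequence for equilibrium-set stability*). If $\mathscr E$ is bounded but not compact, it accumulates on $\partial\mathcal D$. The critical level in [1, Theorem 4] is then zero, and no region of attraction results. If $\mathscr E$ is compact and the devices are analytic and satisfy Assumption 1, the set conclusion of [1] concerns only finitely many asymptotically stable points.

### B. Order of Dissipation

**Theorem 5** (*Quartic threshold*). Suppose that a certificate exists on $\mathcal D$ and Assumption 1 holds.

1) If $\mathscr E$ contains a nonconstant smooth curve, then $\gamma(r)=O(r^4)$ as $r\to0$.
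2) If the certificate has order $a\in[2,4)$, every $z^*\in\mathscr E$ is isolated. Moreover, for some $c>0$,
$$\|z-z^*\|\le c\,\|g(z)\|^{(4-a)/a}\quad\text{for all }z\in\mathcal M\text{ near }z^*.\tag{8}$$
3) If it has order $a\in[2,3)$, then $A(z^*)$ is nonsingular at every $z^*\in\mathscr E$.

*Proof.* 1) Center the chart at a point where the curve has nonzero velocity. Write a short regular piece as $s(t)$, $|t|\le1$, and use the single loop $\sigma_1(\tau)=s(\sin\tau)$.

Along this loop $\Phi=0$. Thus (5) gives $w_1\le0$, and $\|x_1'\|\ge2c_0>0$ for $|\tau|\le1$. Lemma 2 with $\ell=4$ yields $\gamma(c_0\omega)=O(\omega^4)$.

2) Center the chart at $z^*$ and put $k_0=a/(4-a)\ge1$. It suffices to show that $\|\Phi(s)\|\ge c\|s\|^{k_0}$ near zero for some $c>0$. Suppose not.

Let $\hat\Phi$ be the Taylor polynomial of $\Phi$ of a degree $\nu>k_0$, and put
$$\mu(r):=\min_{\|s\|=r}\|\hat\Phi(s)\|.$$
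Then $\liminf_{r\to0}\mu(r)/r^{k_0}=0$. The function $\mu$ is semialgebraic, so near zero it either vanishes or is asymptotic to a multiple of a power of $r$ [19]. Hence there is a rational $k\in(k_0,\nu)$ with $\mu(r)\le r^k$ for all small $r$.

The origin therefore lies in the closure of the semialgebraic set $\{s\ne0\mid\|\hat\Phi(s)\|\le\|s\|^k\}$. The curve selection lemma [19] gives an analytic arc $s(t)=t^pe+O(t^{p+1})$, with $e\ne0$, that lies in this set for small $t>0$.

Put $\hat s(r)=s(r^{1/p})$. Both $\hat s$ and $\hat\Phi\circ\hat s$ are convergent series in $r^{1/p}$ and can be differentiated termwise. Using also $D\Phi-D\hat\Phi=O(\|s\|^\nu)$, we get
$$\hat s'(r)\to e,\qquad \hat s^{(j)}(r)=O(r^{1-j}),\qquad(\Phi\circ\hat s)'(r)=O(r^{k-1}).$$

The loops $\sigma_d(\tau)=\hat s(d(2+\sin\tau))$ are therefore admissible, and $(\Phi\circ\sigma_d)'=O(d^k)$. For $|\tau|\le1$, $\|\sigma_d'\|$ is at least a positive constant times $d$. Since $k>1$, the two bounds in (5) give the hypotheses of Lemma 3, part 2). Hence
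$$a\ge\frac{4k}{k+1}>\frac{4k_0}{k_0+1}=a,$$
a contradiction.

3) Suppose that $D\Phi(0)e=0$ with $e\ne0$. The smooth function $\phi(t)=W(\zeta_s(te,0)e)$ is nonnegative by Lemma 3, and $\phi(0)\le0$ by (5). Thus $\phi(t)=O(t^2)$.

For $\sigma_d=d\,e\sin\tau$, this gives $w_d=O(d^4)$. Also $\xi_s(0,0)e\ne0$ by (5). Lemma 3 with $k=3$ gives $a\ge3$. ∎

### C. Convexity

We use the following case of a theorem of Bjorndahl and Karshon [20, Theorem 10]. Let a continuous map from a compact connected Hausdorff space to a Euclidean space send some open neighborhood of each point homeomorphically onto a convex set. Then its image is convex and its fibers are connected.

**Theorem 6** (*Certified continua are convex at the ports*). Suppose that a certificate with nondegenerate $W$ exists on $\mathcal D$, and that Assumptions 1 and 2 hold.

1) Each equilibrium has an open neighborhood in $\mathscr E$ that $\Pi$ maps homeomorphically onto a convex set.
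2) $\Pi$ maps each compact connected component of $\mathscr E$ homeomorphically onto a convex set.
3) If some equilibrium is not isolated, then $\gamma(r)=O(r^4)$.

*Proof.* 1) Choose linear coordinates $(\lambda,\mu)$ on $\mathbb R^{2m}$ in which $W=\|\lambda\|^2-\|\mu\|^2$. Fix $z^*\in\mathscr E$.

By Assumption 2, the subspace $\mathcal T=D\Pi(T_{z^*}\mathcal M)$ has dimension $m$. By Lemma 3, $W\ge0$ on $\mathcal T$, so $\lambda$ is injective on $\mathcal T$. By (4), $\mu$ is injective on $\mathcal N$. Thus $\lambda$ and $\mu$ each have at least $m$ components, and hence exactly $m$.

It follows that $\lambda\circ\Pi$ maps a neighborhood $U$ of $z^*$ in $\mathcal M$ diffeomorphically onto a ball. So $\Pi(U)$ is the graph $\mu=T(\lambda)$ of a smooth map on that ball. Lemma 3 gives $\|DT\|\le1$, so $T$ is nonexpansive.

Now $\Pi(U\cap\mathscr E)=\Pi(U)\cap\mathcal N$. Take two points $(\lambda_0,\mu_0)$ and $(\lambda_1,\mu_1)$ of this set. By (4) and nonexpansiveness,
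$$\|\lambda_1-\lambda_0\|\le\|\mu_1-\mu_0\|\le\|\lambda_1-\lambda_0\|.$$
For $\lambda_t=(1-t)\lambda_0+t\lambda_1$, we therefore have
$$\|T(\lambda_t)-\mu_0\|\le t\|\mu_1-\mu_0\|,\qquad\|T(\lambda_t)-\mu_1\|\le(1-t)\|\mu_1-\mu_0\|.$$
As in the classical argument [13], these force $T(\lambda_t)=(1-t)\mu_0+t\mu_1$. The whole segment thus lies in $\Pi(U)\cap\mathcal N$.

2) By 1), components are open in $\mathscr E$ and the cited theorem applies. The fibers are connected and discrete, so $\Pi$ is injective on the component. A continuous injection of a compact space into a Euclidean space is a homeomorphism onto its image.

3) The segment in 1) lifts to a smooth curve in $\mathscr E$. Theorem 5 then applies. ∎

### D. Sharpness

Consider the devices and supply rates
$$\dot x_i=u_i-\nabla\psi_i(x_i),\qquad y_i=x_i,\qquad w_i=\dot u_i^{\mathsf T}\dot y_i+\kappa\|\dot u_i\|^2,\tag{9}$$
on a network that satisfies
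$$y^{\mathsf T}Cy\ge\kappa\|Cy\|^2\quad\text{for all }y,\qquad\kappa>0.\tag{10}$$
The supply matrices are nonsingular, $g_u=I$, and Assumptions 1 and 2 hold. Inequality (10) is the coupling condition with unit weights. It remains to find storage functions. We add a cross term to the Krasovskii function, in the spirit of Lyapunov strictification [21].

**Theorem 7** (*The limits are attained*).

1) Let $\Gamma_i\subset\mathbb R^{m_i}$ be compact convex sets, and suppose $\Gamma:=\ker C\cap\prod_i\Gamma_i$ is nonempty. There are smooth convex $\psi_i$ such that (9)–(10) has an LDD certificate of order four with $\mathscr E=\Gamma\times\{0\}$. In particular, $N=1$ and $C=0$ realize every nonempty compact convex set.
2) For every odd $k\ge1$, the scalar system $\dot x=u-x^k$, $y=x$, with $C=0$, has an LDD certificate of order $a=4k/(k+1)$ on $(-1,1)^2$.

In part 2), the steady state at offset $b$ satisfies $|x|=|b|^{1/k}=|b|^{(4-a)/a}$, so the exponent in (8) is sharp. The case $k=3$ shows that the threshold in Theorem 5, part 3), is sharp too.

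*Proof.* 1) We drop the device index while constructing the storage function. Write the device's convex set as a countable intersection of half-spaces $e_j^{\mathsf T}x\le b_j$. Let $\theta$ be smooth and convex, zero on $(-\infty,0]$, and positive elsewhere. If $\varepsilon_j>0$ decreases fast enough, then
$$\psi(x)=\sum_j\varepsilon_j\,\theta(e_j^{\mathsf T}x-b_j)$$
is smooth, convex, and nonnegative, and it vanishes exactly on that set.

Take the region $\|x\|,\|u\|<R$, with $R$ large enough to contain the set. On this region $H:=\nabla^2\psi$ satisfies $0\preceq H\preceq\bar hI$ for some $\bar h$. Define
$$S=\tfrac12\|f\|^2-\varepsilon\,(x^{\mathsf T}f)\|f\|^2 .\tag{11}$$
For small $\varepsilon>0$, we have $\frac14\|f\|^2\le S\le\frac34\|f\|^2$.

Using $\dot x=f$ and $\dot f=\dot u-Hf$, we obtain
$$\dot S\le f^{\mathsf T}\dot f-\varepsilon\|f\|^4+3\varepsilon R\|f\|^2\|\dot f\|.$$
Since $\|Hf\|^2\le\bar h\,f^{\mathsf T}Hf$,
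$$3R\|f\|^2\|\dot f\|\le\tfrac12\|f\|^4+9R^2\big(\|\dot u\|^2+\bar h\,f^{\mathsf T}Hf\big).$$
If $9\varepsilon R^2\le\kappa$ and $9\varepsilon R^2\bar h\le1$, it follows that $\dot S\le w-\frac\varepsilon2\|f\|^4$.

To identify $\mathscr E$, fix $\bar x\in\Gamma$ and now let $\psi=\sum_i\psi_i$. An equilibrium satisfies $Cx+\nabla\psi(x)=0$. By (10) and convexity,
$$0=(x-\bar x)^{\mathsf T}\big(C(x-\bar x)+\nabla\psi(x)\big)\ge\kappa\|Cx\|^2+\psi(x).$$
Thus $x\in\Gamma$ and $u=0$. The converse is immediate.

2) Put $q=(k+1)/2$ and $\rho=(x^{2q}+f^2)^{1/(2q)}$, so that $|x|\le\rho$ and $|f|\le\rho^q$. Define
$$S=\tfrac12f^2-\varepsilon G(x,f),\qquad G=\frac{xf^3}{\rho^2},\qquad G(0,0)=0 .$$
Treating $x$ and $f$ as independent variables, we have
$$G_x=\frac{f^3}{\rho^2}\Big(1-\frac{2x^{2q}}{\rho^{2q}}\Big),\qquad G_f=\frac{xf^2}{\rho^2}\Big(3-\frac{2f^2}{q\rho^{2q}}\Big).$$
Both tend to zero at the origin, so $G\in C^1$. Also $|G|\le\rho^{q-1}f^2$, which gives (2) for small $\varepsilon$.

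Away from the origin, $\dot f=\dot u-kx^{k-1}f$ and $|x|<1$ give
$$-G_xf\le-\frac{f^4}{\rho^2}+2x^{k-1}f^2,$$
$$|G_f\dot f|\le\frac{3f^2}{\rho}|\dot f|\le\frac{f^4}{2\rho^2}+9\dot u^2+9k^2x^{k-1}f^2 .$$
Consequently,
$$\dot S\le\dot u\dot y+9\varepsilon\dot u^2-(k-2\varepsilon-9\varepsilon k^2)\,x^{k-1}f^2-\frac{\varepsilon f^4}{2\rho^2}.$$

If $|x|^q\ge|f|$, then $x^{k-1}f^2\ge|f|^{4-2/q}$. Otherwise $\rho^2\le2|f|^{2/q}$, and so $f^4/\rho^2\ge\frac12|f|^{4-2/q}$. For small $\varepsilon$, both cases give
$$\dot S\le w-\tfrac\varepsilon4|f|^{4-2/q}.$$
At the origin $\dot S=0\le w$. Finally, $4-2/q=4k/(k+1)$. ∎

**Remark 3** (*Realization on a grid*). Let $y_i$ be bus voltages and $-u_i$ injected currents. A connected network of series branches with positive resistances satisfies (10) for small $\kappa$. Indeed, its losses are positive definite in the branch voltages, which determine the currents. The kernel of $C$ consists of equal bus voltages. Thus every nonempty compact convex planar set occurs as the certified set of common bus voltages.

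**Remark 4** (*Role of the hypotheses*).

- *Assumption 1.* The planar device $\dot x=(1-\|x\|^2)x$, $y=0$, has an order-two certificate on $\|x\|^2>2/3$, with $S=\|f\|^2$ and $W=0$. It has a circle of steady states, so Theorems 4 and 5 need this assumption.
- *Compactness.* With $\psi_i=0$, the storage function (11) certifies a bounded open piece of $\ker C$ for a linear system. This continuum reaches $\partial\mathcal D$.
- *Nondegeneracy.* Take a scalar device in Theorem 7, part 1), with $C=0$. Append an unused input and the output $x^2$, and keep the same supply rate. The port image becomes a parabolic arc.

## V. Power Systems Without an Angle Reference

The most familiar continuum in a power system comes from rotating all phasors together. Theorem 4 excludes the complete circle. We now exclude even a short arc and quantify the effect of breaking the symmetry.

Let all ports be two-dimensional, and let $J$ rotate each phasor by $90^\circ$. Since the network equation is complex linear, $CJ=JC$.

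**Definition 3** (*Phase symmetry*). The model is phase symmetric if there is a smooth one-parameter group $\varrho_\phi$ on the state space such that $f(x,u)=0$ implies
$$f(\varrho_\phi x,e^{\phi J}u)=0,\qquad h(\varrho_\phi x,e^{\phi J}u)=e^{\phi J}h(x,u).$$
An equilibrium $z_0$ of such a model is *regular* if, at $z_0$, we have $\Pi\ne0$, $\det g_u\ne0$, $\operatorname{rank}Df=n$, and $\dim\ker A=1$.

Typically $\varrho_\phi$ adds $\phi$ to every angle state. The generator of [1] and the virtual synchronous generator of [2] are phase symmetric when their angle-feedback gain $K_I$ is zero. So are the grid-following inverter and the ZIP load of [2]. The condition on $\ker A$ says that rotation is the only null direction.

**Theorem 8** (*Lower bound on angle feedback*). Let $f,h$ depend smoothly on a parameter $K_I\ge0$. Suppose that for $K_I=0$ the model is phase symmetric and has a regular equilibrium $z_0$.

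1) For $K_I=0$, no open set containing $z_0$ carries a certificate.
2) There is $c>0$ such that, for all small $K_I>0$, no certified domain contains the closed ball of radius $cK_I$ about $z_0$.

*Proof.* Since $\operatorname{rank}Df=n$, the steady states near $z_0$ have a smooth parametrization $z(s,K_I)$ with $z(0,0)=z_0$. Let $\Delta(s,K_I)$ be the value of $\det(-A)$ at this point. Then $\Delta(0,0)=0$. We show that $\nabla_s\Delta(0,0)\ne0$.

Set $K_I=0$. The generator $Z$ of the symmetry is tangent to the steady-state manifold and satisfies
$$D\Phi\,Z=J\Phi.$$
It is nonzero at $z_0$, because $D\Pi\,Z=J\Pi\ne0$. Complete it to a local tangent frame $Z,e_2,\dots,e_m$.

By the Schur formula, $\det\mathrm{col}(Df,Dg)=\det g_u\det A$. Express $\mathrm{col}(Df,Dg)$ in a basis consisting of $n$ transverse vectors and this frame. The result is block triangular, so $\Delta$ is a nonvanishing smooth multiple of
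$$\det\big[J\Phi,\ D\Phi\,e_2,\ \dots,\ D\Phi\,e_m\big].$$
Since $\Phi(z_0)=0$, the derivative of this determinant at $z_0$ in a direction $e$ is
$$\det\big[J\,D\Phi\,e,\ D\Phi\,e_2,\ \dots,\ D\Phi\,e_m\big].\tag{12}$$

By regularity, the last $m-1$ columns form a basis of $\mathcal H=\operatorname{range}D\Phi(z_0)$. The dimension $m-1=2N-1$ is odd and $J^2=-I$, so $\mathcal H$ is not $J$-invariant. Hence (12) is nonzero for some $e$.

After choosing the sign of $e$, there are $c_1,c_2>0$ such that
$$\Delta(te,K_I)\le-c_1t+c_2K_I$$
for small $t,K_I\ge0$. If $K_I=0$, this is negative for arbitrarily small $t>0$. If $K_I>0$, it is negative at $t=2c_2K_I/c_1$, which gives a steady state within $O(K_I)$ of $z_0$. By Lemma 1, no certified domain contains such a point. ∎

If the operating point for $K_I>0$ lies within $O(K_I)$ of $z_0$, the triangle inequality gives the same bound for balls centered there.

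**Remark 5** (*Scope*). Theorems 4 and 8 never use that $W$ is quadratic. They hold for any supply rate that is a function of the port velocities and satisfies (4). Theorem 8 concerns certificates valid on an open region. It does not settle the question in [11], which concerns frequency-dependent tests at one operating point.

## VI. An Illustrative Example

### A. Settings

Consider $N\ge2$ droop-controlled sources of unit voltage on a connected, lossless inductive network. Its admittance matrix is $-\mathrm jL$, where $L$ is a weighted Laplacian with second eigenvalue $\lambda_2>0$. Let $J_2$ be the planar rotation by $90^\circ$, and set
$$\dot\delta_i=-K_I\delta_i+y_i^{\mathsf T}u_i,\qquad y_i=\mathrm{col}(\cos\delta_i,\sin\delta_i),\qquad u=(L\otimes J_2)y .$$
The active and reactive power outputs are $P_i=-y_i^{\mathsf T}u_i$ and $Q_i=(J_2y_i)^{\mathsf T}u_i$.

The origin is an equilibrium with Jacobian $-L-K_II$. For $K_I=0$ it is regular, and its rotation orbit is exponentially stable. We determine the radii $R$ for which the local regions $\mathcal D_i$ can all contain the open ball of radius $R$ about the origin.

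### B. Constructing a Certificate

Take $S_i=f_i^2/2$ and $w_i=-(J_2\dot y_i)^{\mathsf T}\dot u_i$. Since $\dot y_i=J_2y_if_i$, differentiation gives
$$\dot S_i=w_i-(K_I-Q_i)f_i^2 .$$
On the network subspace,
$$\sum_iw_i=-\dot y^{\mathsf T}(L\otimes I_2)\dot y\le0.$$
As $|Q_i|\le\|u_i\|$, the regions $\|u_i\|<R$ carry an LDD certificate for every $0<R<K_I$.

### C. The Matching Bound

Suppose $R>K_I$, and choose $q$ with $K_I<q<\min(R,K_I+\lambda_2)$. The device steady states $\delta_i=0$, $u_i=qJ_2y_i$ lie in the local balls. At this point,
$$-A=L-(q-K_I)I.$$
This matrix has one negative eigenvalue and $N-1$ positive ones, which contradicts Lemma 1.

The supremum of the certifiable radii is therefore exactly $K_I$, over all storage functions and supply rates. The order in Theorem 8 cannot be improved. As $K_I\to0$, this radius vanishes, although the decay rate of angle differences remains at least $\lambda_2$.

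## VII. Concluding Remarks

For smooth devices without uncontrollable zero modes on a linear network, LDD certifies continua only under narrow conditions. A smooth curve of equilibria requires quartic or weaker dissipation. A compact component can be a continuum only if some device is non-analytic. With nonsingular supply matrices and no unobservable zero mode, such a component must also be convex at the ports. Theorem 7 shows that continua do occur within these limits. Near a regular equilibrium, the rotational continuum of an AC grid cannot be certified at all.

Covering that case requires changing the definition, for example by measuring velocities modulo rotation. The exact class of compact sets certifiable with singular supply matrices remains open.

## References

[1] P. Yang, X. Peng, X. Ru, H. Geng, and F. Liu, "Compositional and equilibrium-free stability certification for power systems—Part I: Theory," arXiv:2506.11406.

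[2] P. Yang, Y. Su, X. Peng, H. Geng, and F. Liu, "Compositional and equilibrium-free stability certification for power systems—Part II: Algorithms and applications," arXiv:2506.11411.

[3] K. S. Schweidel and M. Arcak, "Compositional analysis of interconnected systems using delta dissipativity," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] P. Yang, F. Liu, T. Liu, and D. J. Hill, "Augmented synchronization of power systems," arXiv:2106.13166.

[6] P. Yang, L. Yang, and F. Liu, "Decentralized and equilibrium-set-oriented stability analysis and control for power systems," arXiv:2609.00497.

[7] K. Dey and A. M. Kulkarni, "Passivity-based decentralized criteria for small-signal stability of power systems with converter-interfaced generation," *IEEE Trans. Power Syst.*, vol. 38, 2023.

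[8] D. Cifelli and A. Anta, "Decentralized small gain and phase stability conditions for grid-forming converters: Limitations and extensions," arXiv:2510.20544.

[9] S. Chevalier, P. Vorobev, and K. Turitsyn, "A passivity interpretation of energy-based forced oscillation source location methods," arXiv:1906.05169.

[10] X. Peng, Z. Li, X. Ru, X. Chen, and F. Liu, "Relative-degree wall restricts passivity-based stability analysis in inverter-dominant grids," arXiv:2608.29474.

[11] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids—Part I," arXiv:2609.07315.

[12] J. W. Simpson-Porco, "Equilibrium-independent dissipativity with quadratic supply rates," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[14] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

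[15] J. C. Robinson and J. J. Sánchez-Gabites, "On finite-dimensional attractors of homeomorphisms," arXiv:1306.5959.

[16] N. Boumal, C. Criscitiello, and Q. Rebjock, "Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares," arXiv:2604.07972.

[17] S. Łojasiewicz, "Triangulation of semi-analytic sets," *Ann. Scuola Norm. Sup. Pisa*, vol. 18, 1964.

[18] A. Borel and A. Haefliger, "La classe d'homologie fondamentale d'un espace analytique," *Bull. Soc. Math. France*, vol. 89, 1961.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] C. Bjorndahl and Y. Karshon, "Revisiting Tietze–Nakajima: Local and global convexity for maps," arXiv:math/0701745.

[21] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[22] S. J. Fraser, "The steady state and equilibrium approximations: A geometrical picture," *J. Chem. Phys.*, vol. 88, 1988.
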